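# Analysis of the Best and Worst Service Time Distributions for Age of Information in Equal-Rate Parallel Zero-Wait Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one zero-wait sensor with a given mean service time, deterministic service minimizes the average age of information (AoI). Comparisons of particular dual-queue systems show that this can fail for sensors working in parallel. This work treats general service time distributions for $n\ge2$ independent, uncoordinated zero-wait sensors with a common mean service time $T$. First, if every squared coefficient of variation is at most $c^2$, the continuous-time average AoI is at most $T\max\{n+2,c^2+3\}/(n+1)$. Hence, for $c^2\le n-1$, deterministic service with independent uniform phases is the *worst* case. The threshold $n-1$ is exact for $n=2$, and for no $n$ can it be raised to $n$. Second, among distributions with increasing failure rate, the unique *best* system has one exponential and one deterministic sensor for $n=2$, and only exponential sensors for $n\ge3$. In discrete time, deterministic service remains the worst case under the same conditions for every integer $T$. The description of the best system also persists for all sufficiently large integers $T$, with geometric in place of exponential service.

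## I. Introduction

Remote monitoring and control depend on fresh status information. The age of information (AoI) measures freshness by the time elapsed since the newest received update was generated [1]. A simple way to lower it is to let several sensors report the same process over separate links. The designer must then decide whether these links should be regular or random.

For a single link the answer is known. Under the zero-wait (ZW) policy, a service time with mean $T$ and squared coefficient of variation (SCV) $c^2$ gives average AoI $T(c^2+3)/2$, so determinacy is best [2], [3]. Talak, Karaman and Modiano asked the same question for other queues [4], [5]. They showed that periodic generation with deterministic service is optimal for the first-come-first-served queue, whereas heavy-tailed service is optimal with preemption or with infinitely many servers.

Parallel exponential servers were analyzed in [6]–[8], and tail bounds for more general parallel systems were given in [9]. For two ZW sensors, the authors of [10] solved the exponential–exponential (M-M) and exponential–deterministic (M-D) systems. Absorbing Markov chains give the AoI distribution for a specified pair of phase-type laws [12], [13].

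Our starting point is the work of Chen, Qu, Pappas, Tang, Wang and Quek [11]. They solved the slotted geometric–deterministic (Geo-D) system and compared it with the Geo-Geo and D-D systems. They observed that randomness usually helps a dual-queue system, and that the hybrid Geo-D system is the best of the three at low, equal rates. Such comparisons leave two questions open. How much randomness can a parallel system tolerate before it falls behind a deterministic one? And can some other pair of natural links beat the hybrid?

We address both questions for independent, uncoordinated ZW sensors with equal mean service times. The main contributions are as follows.

1. We prove a two-moment bound on the average AoI for any number $n\ge2$ of sensors, whose laws may differ (Theorem 1). Every system with all SCVs at most $n-1$ is at least as fresh as the deterministic system with independent uniform phases. This fails at SCV $n$, and for two sensors it fails at every SCV above 1.
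2. We find the unique optimal system among all laws with increasing failure rate (IFR), for every $n$ (Theorem 2). It is the M-D system for two sensors and the all-exponential system for three or more. In slotted time, IFR describes any retransmission scheme in which a further attempt is at least as likely to succeed as the previous one.
3. We transfer these results to the slotted model of [11] (Theorems 3 and 4). In particular, Geo-D is the unique optimal IFR dual-queue system for every sufficiently large integer $T$.

Section II gives the model. Sections III and IV treat the worst and best distributions. Section V connects the continuous-time and discrete-time systems. Section VI gives numerical values, and Section VII concludes.

## II. System Model

### A. Parallel-Queue Model

There are $n$ sensors and one monitor. Each sensor generates a new update as soon as its previous update is delivered. The service times of sensor $i$ are i.i.d. copies of $X_i\ge0$ with $\mathbb EX_i=T$. Its SCV is $\operatorname{Var}(X_i)/T^2$.

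The sensors are uncoordinated, which means that their renewal processes are independent and stationary. In particular, deterministic sensors have independent uniform phases. Time is continuous until Section V, and the proofs in Sections III and IV take $T=1$.

For a service time $X$ of mean 1, write
$$g(t)=\mathbb P(X>t),\qquad F=1-g,\qquad \pi(t)=\mathbb E(X-t)^+=\int_t^\infty g .$$
The function $\pi$ is convex and nonincreasing, with $\pi(0)=1$ and $\int_0^\infty\pi=\mathbb EX^2/2$. A prime on a random variable denotes an independent copy. Unmarked integrals, inner products and $L^2$ norms are over $[0,\infty)$.

### B. Performance Metric

The age due to one sensor is the service time of its last delivered update plus the elapsed service time of its current update. In steady state it is therefore $A=X+R$, where $R$ is independent of $X$ and has density $g$. Thus $\mathbb P(R>t)=\pi(t)$, the variable $\pi(R)$ is uniform on $(0,1)$, and
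$$H(t):=\mathbb P(A>t)=\mathbb E(X+X'-t)^+-\mathbb E(X-t)^+ . \tag{1}$$
The monitor keeps the freshest update. By the known product formula [9, Eqs. (2)–(3)], the average AoI is
$$\overline\Delta=\mathbb E\min_iA_i=\int\prod_{i=1}^nH_i(t)\,dt. \tag{2}$$
A deterministic sensor has age uniform on $[T,2T]$. The all-deterministic system therefore has
$$\overline\Delta_{\rm D}=T\,\frac{n+2}{n+1}.$$

## III. The Worst Service Time Distribution

### A. Preliminary Inequalities

Write $u\prec v$ if $\int_0^tu\le\int_0^tv$ for all $t$. By Hardy's lemma, this implies $\langle u,h\rangle\le\langle v,h\rangle$ for every nonincreasing $h\ge0$.

Let $X$ have mean 1 and variance at most $c^2$. For $p\in(0,1)$ define
$$\sigma=g/p-1,\qquad x_0=\inf\{x\ge0:g(x)\le p\},\qquad z_0=\pi(x_0),\qquad P_\pm=\int\sigma^\pm\pi .$$
Since $\int g\pi=1/2$,
$$P_--P_+\le\tfrac12\,(1+c^2-1/p). \tag{3}$$
Let $m_+(\varphi)$ and $m_-(\varphi)$ be the averages of a function $\varphi$ over $[z_0,1]$ and $[0,z_0]$, respectively, with weight $z\,dz$. The average over a single point is the value at that point.

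**Lemma 1.**

(a) If $h\ge0$ is convex on $[0,\infty)$ with $h(0)\le y$ and $\int h\le I$, then $h\prec y(1-yt/(2I))^+$ and $\|h\|^2\le\frac23yI$.

(b) If $x\ge0$ and $\zeta=\pi(x)$, then $\int_x^\infty\pi^n\le\zeta^{n-1}(\zeta^2+c^2)/(n+1)$.

(c) If $\varphi\ge0$ is nondecreasing on $[0,1]$, then
$$\int\sigma^+\pi\,\varphi(\pi)\ge P_+m_+(\varphi),\qquad \int\sigma^-\pi\,\varphi(\pi)\le P_-m_-(\varphi).$$

*Proof.* See Appendix A. ∎

### B. A Two-Moment Bound on the Average AoI

**Theorem 1.** Let $n\ge2$. If all service times have mean $T$ and SCV at most $c^2$, then
$$\overline\Delta\le T\,\frac{\max\{n+2,\;c^2+3\}}{n+1}. \tag{4}$$
In particular, $\overline\Delta\le\overline\Delta_{\rm D}$ if $c^2\le n-1$.

Conversely, for every $c^2$ some system with all SCVs equal to $c^2$ has $\overline\Delta>T(c^2+2)/(n+1)$. This system has $\overline\Delta>\overline\Delta_{\rm D}$ if $c^2\ge n$, and also if $n=2$ and $c^2>1$.

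*Proof.* Put $M=1+c^2$. For the converse, let every service time equal $M$ with probability $1/M$ and $0$ otherwise. Then $H$ is piecewise linear through $(0,1)$, $(M,1/M)$ and $(2M,0)$, so
$$(n+1)\overline\Delta=M+\sum_{j=0}^{n-2}M^{-j}+2M^{1-n}>c^2+2 . \tag{5}$$
For $n=2$ the middle expression is $M+1+2/M$, which exceeds 4 when $M>2$.

We turn to (4). By Hölder's inequality in (2), we may assume that all sensors have the same law. We may also assume $c^2\ge n-1$, that is, $M\ge n$.

Let $R_{(1)}\le R_{(2)}$ be the two smallest elapsed service times, and let $S=R_{(2)}-R_{(1)}$. Keeping only these two sensors gives
$$\min_iA_i\le R_{(1)}+\min\{X',S+X\},$$
where $X$ and $X'$ are independent of the $R_i$. Since $\mathbb E\min\{X',y\}=1-\pi(y)$,
$$\overline\Delta\le1+\int\pi^n-\mathbb E\pi(X+S). \tag{6}$$

**1) Two sensors.** Define
$$a(t)=\int g(x)g(x+t)\,dx,\qquad k(t)=\int F(x)g(x+t)\,dx=\mathbb E\pi(X+t).$$
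Then $a+k=\pi$, the function $a$ is nonincreasing, and $k$ is convex. Also $\int a=1/2$ and $\int k\le c^2/2$. As $S$ has density $2a$, the right side of (6) equals $1+\|a\|^2+\|k\|^2$. We must show
$$\|a\|^2+\|k\|^2\le c^2/3\qquad(c^2\ge1). \tag{7}$$

*Case $k(0)\le1/2$.* We have
$$\int_t^\infty a=\int g(x)\pi(x+t)\,dx\ge\int_t^\infty g\pi,$$
with equality at $t=0$. Hence $a\prec g\pi$ and $\|a\|^2\le\langle a,g\pi\rangle$.

Let $\pi_*(t)=(1-t/(2c^2))^+$. Since $\int\pi\le c^2$, Lemma 1(a) gives $\pi\prec\pi_*$, $k\prec\pi_*/2$ and $\|k\|^2\le c^2/6$. Applying Hardy's lemma with $h=(\pi+\pi_*)1_{[0,t]}$ gives $\pi^2\prec\pi_*^2$. As $|k'|$ is nonincreasing, integration by parts yields
$$\|k\|^2\le\langle k,\pi_*/2\rangle=\frac{c^2}2\Big(k(0)-\int|k'|\pi_*^2\Big)\le\frac{c^2}2\Big(k(0)-\int|k'|\pi^2\Big)=c^2\langle k,g\pi\rangle .$$
Thus $\|a\|^2+\|k\|^2/c^2\le\int g\pi^2=1/3$. The left side of (7) is then at most $1/3+(c^2-1)/6\le c^2/3$.

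*Case $k(0)>1/2$.* Take $p=1/2$, so that $\sigma=2g-1$, and put $\varepsilon=c^2-1$. Then $a-k=b_+-b_-$, where
$$b_\pm(t)=\int\sigma^\pm(x)g(x+t)\,dx\ge0 .$$
We have $2\|a\|^2+2\|k\|^2=\|\pi\|^2+\|a-k\|^2$ and $\|\pi\|^2=\frac23-\int\sigma\pi^2$. It therefore suffices to prove
$$\Theta:=\|b_+\|^2+\|b_-\|^2-\int\sigma\pi^2\le\tfrac23\varepsilon .$$

Let $\alpha=\int\sigma^+$ and $\beta=\int\sigma^-g$, and note that $\beta\le z_0$. Since $g$ is nonincreasing,
$$\int_x^\infty g^2=\pi(x)\,\mathbb E[g(R)\mid R>x]\le\pi(x)a(0)\le\pi(x)/2 .$$
The Minkowski and Cauchy–Schwarz inequalities now give
$$\|b_+\|^2\le\tfrac12\Big(\int\sigma^+\sqrt\pi\Big)^2\le\tfrac12\alpha P_+ .$$
As $\sigma^-$ is nondecreasing, $b_-$ is a mixture of translates of $\pi$ and is convex. Lemma 1(a) gives $\|b_-\|^2\le\frac23\beta P_-$. Lemma 1(c) with $\varphi(z)=z$ gives
$$\int\sigma\pi^2\ge\tfrac23P_+\Big(z_0+\frac1{1+z_0}\Big)-\tfrac23z_0P_- .$$
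We combine these bounds with $P_-\le P_++\varepsilon/2$, which is (3), and with $2/(1+z_0)\ge1+(1-z_0)/2$. This gives
$$\Theta\le\tfrac13P_+(\Lambda-1)+\tfrac23z_0\varepsilon,\qquad \Lambda:=\tfrac32\alpha+2\beta-\tfrac12(1-z_0). \tag{8}$$

Here $1-z_0=\int_{\{g>1/2\}}g$. Adding $\int g(1-2g)=2k(0)-1>0$ to $\Lambda$ shows that $\Lambda\le\int\chi(g)$, where
$$\chi(u)=\begin{cases}3u(1-2u),&u\le\frac12,\\ (1-u)(2u-\frac32),&u>\frac12.\end{cases}$$
Let $\hat\chi(u)$ equal $3u(1-2u)$ on $[0,\frac14]$, $\frac38$ on $[\frac14,\frac13]$, and $\frac9{16}(1-u)$ on $[\frac13,1]$. Then
$$\chi\le\hat\chi,\qquad \hat\chi(0)=\hat\chi(1)=0,\qquad \int_0^1(\hat\chi')^2=\tfrac34+\tfrac{27}{128}<1 .$$
Let $Q(u)$ be the length of $\{x\ge0:g(x)>u\}$. For uniform $u$ it has the law of $X$. Applying Cauchy–Schwarz to this quantile function, as in [16], gives
$$\Lambda\le\int\hat\chi(g)=\int_0^1\hat\chi'(u)\,(Q(u)-1)\,du\le c\le1+\varepsilon/2 .$$
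Finally, $\sigma\le g$ gives $P_+\le1-z_0$. So (8) yields $\Theta\le\frac16(1-z_0)\varepsilon+\frac23z_0\varepsilon\le\frac23\varepsilon$.

**2) Three or more sensors.** Since
$$\int\pi^n=\frac1{n+1}+\int F\pi^n=\frac1{n+1}+\mathbb E\int_X^\infty\pi^n,$$
it suffices by (6) to prove, for each $x\ge0$,
$$\int_x^\infty\pi^n-\mathbb E\pi(x+S)\le\frac{M-n}{n+1}. \tag{9}$$

Put $\zeta=\pi(x)$, $Z=\pi(R_{(1)})$ and $V=Z-\pi(R_{(2)})$. Then $Z$ is the largest of $n$ independent uniform variables, and $V$ is the gap between the largest two. Hence
$$\mathbb P(Z\le y)=y^n,\qquad \mathbb P(V>y)=(1-y)^n,\qquad \mathbb E[V\mid Z]=Z/n .$$
Monotonicity and convexity of $\pi$, applied separately for $x\ge R_{(1)}$ and $x<R_{(1)}$, give
$$\min\{\zeta,Z\}-V\le\pi(x+S)\le\max\{\zeta,Z\}-V. \tag{10}$$
Set $\zeta_*=0.82$ if $n=3$, and $\zeta_*=1/2$ if $n\ge4$.

*Case $\zeta\le\zeta_*$.* By (10), $\pi\ge0$ and $V\le Z$,
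$$\mathbb E\pi(x+S)\ge\int_0^\zeta\mathbb P(V<y<Z)\,dy=\int_0^\zeta\big(1-y^n-(1-y)^n\big)dy\ge\tfrac32\zeta^2-\zeta^3 .$$
By Lemma 1(b), (9) follows if
$$\frac{\zeta^{n-1}(\zeta^2+n-1)}{n+1}\le\tfrac32\zeta^2-\zeta^3 .$$
For $n\ge4$ the left side is at most $\zeta^3$ and the right side is at least $\zeta^2$. For $n=3$ the condition reduces to $\zeta^2+4\zeta\le4$, which holds for $\zeta\le0.82$.

*Case $\zeta>\zeta_*$.* Take $p=1/M$, so that $P_-\le P_+$ by (3). Let $\omega(r)=\mathbb E[\pi(x+S)\mid R_{(1)}=r]$. Since $R_{(1)}$ has density $ng\pi^{n-1}$ and $g=p(1+\sigma)$,
$$\mathbb E\pi(x+S)=\frac nM\int\pi^{n-1}\omega+\frac nM\int\sigma\pi^{n-1}\omega . \tag{11}$$
We have $\pi(r)^{n-1}\omega(r)=(n-1)\int\pi(x+t)(g\pi^{n-2})(r+t)\,dt$. Integrating over $r$ gives
$$\int\pi^{n-1}\omega=\int\pi(x+t)\pi(t)^{n-1}dt\ge\int_x^\infty\pi^n .$$
Suppose the last integral in (11) is nonnegative. Then the left side of (9) is at most $(1-n/M)\int_x^\infty\pi^n$, and Lemma 1(b) proves (9).

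It remains to check that sign. By (10) and $\min\{\zeta,Z\}\ge\zeta Z$, we have $\omega\ge(\zeta-1/n)\pi$.

For $n\ge4$ we also use $\omega\le\zeta$. Jensen's inequality gives
$$m_+(z^{n-1})\ge\Big(\frac{1+z_0^2}2\Big)^{(n-1)/2}\ge z_0^{(n-1)/2}\ge z_0^{n-2},$$
while $m_-(z^{n-2})=\frac2nz_0^{n-2}$. By Lemma 1(c),
$$\int\sigma\pi^{n-1}\omega\ge P_+z_0^{n-2}\Big(\zeta-\frac1n-\frac{2\zeta}n\Big)\ge0 .$$

For $n=3$, (10) and $\max\{\zeta,Z\}\le\zeta+(1-\zeta)Z$ give $\omega\le\zeta-(\zeta-\frac23)\pi$. Apply Lemma 1(c) to the nondecreasing functions $(\zeta-\frac13)z^2$ and $\zeta z-(\zeta-\frac23)z^2$. We obtain
$$\int\sigma\pi^2\omega\ge\frac{P_+}2\Big[(2\zeta-1)z_0^2-\tfrac43\zeta z_0+\zeta-\tfrac13\Big].$$
This quadratic in $z_0$ has discriminant $-\frac49(14\zeta^2-15\zeta+3)$, which is negative for $\zeta\ge0.82$. So the quadratic is positive, and the proof is complete. ∎

### C. Discussions

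The bound (4) is attained when $c^2\le n-1$. For larger $c^2$, it is within $T/(n+1)$ of the worst case by (5). The single-queue formula $T(c^2+3)/2$ thus has a worst-case counterpart for $n$ queues: the denominator becomes $n+1$, and the value is floored at $\overline\Delta_{\rm D}$.

The baseline $\overline\Delta_{\rm D}$ refers to uncoordinated sensors. Deterministic sensors that are deliberately staggered achieve $T(1+\frac1{2n})$, and Theorem 1 does not claim to beat that value. The optimal systems of the next section do beat it.

## IV. The Best IFR Service Time Distribution

A law is IFR if its survival function $g$ is log-concave on $\mathbb R$. Examples are the deterministic, exponential, Erlang and uniform laws. An IFR law has SCV at most 1 [14], so by Theorem 1 deterministic service is the worst IFR choice for every $n\ge2$.

Convolution preserves log-concavity [15], so $\pi$ and $H$ are log-concave for an IFR law. An IFR law of mean 1 has $g(0)=1$, and hence
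$$(1-t)^+\le\pi(t)\le e^{-t}. \tag{12}$$

### A. Reduction to Shifted Exponential Service

Let $\Gamma_j$ be a sum of $j$ independent unit exponentials. For $\theta\in[0,1]$, put $X_\theta=1-\theta+\theta\Gamma_1$. This family runs from deterministic to exponential service. The next proof uses a single-crossing comparison of the kind standard in reliability theory [14], [17].

**Lemma 2.** In a system of $n\ge2$ IFR sensors with mean 1, any one service time $X$ can be replaced by some $X_\theta$ without increasing $\overline\Delta$. The replacement can be chosen so that $\theta\in\{0,1\}$ only if $X$ already has the law of $X_\theta$.

*Proof.* Let $w$ be the product of the tails $H_j$ of the other sensors. It is continuous, nonincreasing and log-concave, and it is positive on $[0,2)$. For any $Y$ of mean 1, put $d=\pi_X-\pi_Y$, which vanishes on $(-\infty,0]$. By (1),
$$H_X(t)-H_Y(t)=\mathbb Ed(t-X)+\mathbb Ed(t-Y)-d(t).$$
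So replacing $X$ by $Y$ lowers $\overline\Delta$ by
$$\int d(t)K(t)\,dt,\qquad K(t)=\mathbb Ew(t+X)+\mathbb Ew(t+Y)-w(t). \tag{13}$$
By (12) and continuity, we can choose $Y=X_\theta$ with $\int wd=0$.

If $\theta\in\{0,1\}$, then $d$ has one sign and so vanishes on $[0,2)$. For $\theta=0$ this gives $\pi_X(1)=0$, so $X=1$. For $\theta=1$ it gives $g=e^{-t}$ on $[0,2)$. Log-concavity then gives $g\le e^{-t}$ everywhere, and the mean forces equality.

Now let $0<\theta<1$. Then $d\ge0$ on $[0,1-\theta]$, and $\log(\pi_X/\pi_Y)$ is concave beyond $1-\theta$. So $d$ is first nonnegative and then nonpositive. For $y\ge0$, the ratio $w(t+y)/w(t)$, read as 0 where $w(t)=0$, is nonincreasing in $t$. Together with $\int wd=0$, this gives $\int w(t+y)d(t)\,dt\ge0$. Hence (13) is nonnegative. ∎

For a sensor with service time $X_\theta$, (1) gives $\overline\Delta=\mathbb E[\psi(X_\theta+X_\theta')-\psi(X_\theta)]$, where $\psi(x)=\int w(t)(x-t)^+dt$. Write $s=1-\theta$. The identity $\mathbb E[(\Gamma_j-j)f(\Gamma_j)]=j\,\mathbb Ef'(\Gamma_{j+1})$ yields
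$$\frac{\partial\overline\Delta}{\partial\theta}=\theta\big[2\,\mathbb Ew(2s+\theta\Gamma_3)-\mathbb Ew(s+\theta\Gamma_2)\big]. \tag{14}$$

**Lemma 3.** For service time $X_\theta$, the hazard rate $-H'/H$ at the point $1-\theta+y$, $y>0$, is at least $y/(y+\theta)$ wherever $H>0$.

*Proof.* See Appendix B. ∎

### B. The Minimum Average AoI

**Theorem 2.** Among systems of $n$ IFR sensors with mean $T$, the minimum average AoI is $\gamma_nT$, where
$$\gamma_2=2-\frac4e+\frac5{e^2}\approx1.2052,\qquad \gamma_n=\int(1+t)^ne^{-nt}dt\quad(n\ge3).$$
For $n=2$, it is attained only by one exponential and one deterministic sensor. For $n\ge3$, it is attained only by $n$ exponential sensors.

*Proof.* Apply Lemma 2 to each sensor in turn. It then suffices to prove the claims, including uniqueness, for service times $X_{\theta_1},\dots,X_{\theta_n}$ with $\theta_1\le\dots\le\theta_n$.

**1) Two sensors.** By (14), $\partial\overline\Delta/\partial\theta_i\ge-\theta_i$. So if $\theta_2\le1/3$, then $\overline\Delta\ge\frac43-\frac19>\gamma_2$.

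Otherwise put $m=1/\theta_2=1+r$ and $\kappa=\theta_1/\theta_2$, so that $0\le r<2$ and $0\le\kappa\le1$. Multiply all times by $m$. The service times become $Y=r+\Gamma_1$ and $X=r+X_\kappa$. By (1) and (2),
$$m^3\overline\Delta=\tfrac32m^3+\tfrac12m-\mathbb E[\Psi(X)-\Psi(X+X')],$$
where $\Psi(x)=\frac16\mathbb E\big[((Y+Y'-x)^+)^3-((Y-x)^+)^3\big]$. For $x\ge r$, direct integration gives
$$\Psi(x)=(4+x-2r)e^{2r-x}-e^{r-x}+\eta\big((2r-x)^+\big),\qquad \eta(y)=\sum_{j\ge5}\frac{(j-4)y^j}{j!}.$$

Define
$$\ell=\mathbb Ee^{-X_\kappa}=\frac{e^{\kappa-1}}{1+\kappa}\in[e^{-1},\tfrac12],\qquad \nu=\frac{\mathbb E[X_\kappa e^{-X_\kappa}]}{\ell}=1-\frac{\kappa^2}{1+\kappa}\in[\tfrac12,1],$$
and $C=\frac32-\gamma_2=0.29484\ldots$ Since $X\ge r$ and $X+X'\ge2r$,
$$m^3(\overline\Delta-\gamma_2)\ge Cm^3+\tfrac m2-\ell\big[(4+\nu-r)e^r-1\big]+\ell^2(4+2\nu-e^{-r})-\eta(r),$$
with equality at $r=0$.

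We expand in $r$. The terms of degree at least 3 in $\ell(4+\nu-r)e^r$ sum to at most $\frac12(r^3/3+r^4/24)\le\frac5{24}r^3$. Also $\eta(r)\le r^3\eta(2)/8\le0.07r^3$, because $\eta(2)=\frac{46}3-2e^2$. Both are absorbed by $Cr^3$. Using $e^{-r}\le1-r+r^2/2$, we obtain
$$m^3(\overline\Delta-\gamma_2)\ge B_0+B_1r+B_2r^2, \tag{15}$$
where
$$\begin{aligned}B_0&=C+\tfrac12-\ell(3+\nu)+\ell^2(3+2\nu),\\ B_1&=3C+\tfrac12-\ell(3+\nu)+\ell^2,\\ B_2&=3C-\tfrac12\ell(2+\nu)-\tfrac12\ell^2 .\end{aligned}$$

As functions of $\kappa$, we have $\ell'=\ell\kappa/(1+\kappa)$ and $\ell\nu'=-\ell'(2+\kappa)/(1+\kappa)\ge-2\ell'$. So $B_1$ and $B_2$ are decreasing, and $B_2\ge3C-\frac34>0.134$. Moreover,
$$B_0'=\frac{\ell\kappa}{(1+\kappa)^2}\big[2\ell(3+4\kappa-2\kappa^2)-(2+3\kappa-\kappa^2)\big].$$
Since $2\ell\ge0.73(1+\kappa^2/4)$ and $3+4\kappa-2\kappa^2\ge3$, the bracket is at least $0.19-0.08\kappa>0$. Thus $B_0$ increases strictly from $B_0(0)=0$. Evaluating the formulas gives the following lower bounds.

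| $\kappa$ | 0.4 | 0.7 | 0.9 | 1 |
|---|---|---|---|---|
| $B_0>$ | 0.0048 | 0.017 | 0.033 | 0.044 |
| $B_1>$ | 0.014 | −0.044 | −0.091 | −0.116 |

For $\kappa\le0.4$ we have $B_0\ge0$ and $B_1>0$. On each of the other three intervals, bound $B_0$ by its entry at the left end, $B_1$ by its entry at the right end, and $B_2$ by $0.134$. Each of the three resulting quadratics has negative discriminant. So the right side of (15) is positive except at $\kappa=r=0$. That point is the M-D system, where $\overline\Delta=\gamma_2$.

**2) Three or more sensors.** Consider the first sensor, with $\theta=\theta_1$ and $s=1-\theta$. We claim that
$$\rho:=\frac{\mathbb Ew(2s+\theta\Gamma_3)}{\mathbb Ew(s+\theta\Gamma_2)}<\frac12 . \tag{16}$$
By (14) and continuity, a small increase of $\theta_1$ then strictly lowers $\overline\Delta$ whenever $\theta_1<1$. So the minimum over $[0,1]^n$ is attained only at $(1,\dots,1)$, where $H_i(t)=(1+t)e^{-t}$.

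The product $w$ has at least two factors, each with shift $1-\theta_j\le s$. By Lemma 3, its hazard rate is at least $2t/(1+t)$ at $t>1$. It is also at least $2y/(1+y)$ at $s+y$, for $y>0$.

If $\theta\le1/6$, use $\Gamma_3\ge\Gamma_2$, log-concavity of $w$, and the first hazard bound:
$$\rho\le\frac{w(2s)}{w(s)}\le\frac{w(5/3)}{w(1)}\le\frac{16}9e^{-4/3}<0.47 .$$

If $\theta\ge1/6$, let $w_0(y)=(1+y)^2e^{-2y}$. By the second hazard bound, $w(s+y)/w_0(y)$ is nonincreasing. The ratio of the density of $s+\theta\Gamma_3$ to that of $\theta\Gamma_2$ is proportional to $((y-s)^+)^2/y$, which is nondecreasing. Chebyshev's integral inequality therefore gives
$$\rho\le\frac{\mathbb Ew_0(s+\theta\Gamma_3)}{\mathbb Ew_0(\theta\Gamma_2)}=e^{-2s}\,\frac{4+24\theta+31\theta^2-24\theta^3+4\theta^4}{1+10\theta+34\theta^2+36\theta^3}.$$
Since $e^{2s}\ge1+2s+2s^2+\frac43s^3$, (16) follows if
$$-5+16\theta+\theta^2q(\theta)>0,\qquad q(\theta)=178-16\theta-532\theta^2+512\theta^3-144\theta^4 .$$
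Here $q'=-16-\theta(1064-1536\theta+576\theta^2)<0$, with $q(\frac12)=92$ and $q(1)=-2$. The expression is thus at least $-5+\frac{16}6+\frac{92}{36}>0$ on $[\frac16,\frac12]$, and at least $1$ on $[\frac12,1]$. ∎

### C. Discussions

The value $\gamma_2$ for the M-D system was computed in [10]. Theorems 1 and 2 show that *every* equal-rate IFR dual-queue system satisfies
$$\gamma_2T\le\overline\Delta\le\tfrac43T .$$
A single IFR sensor has average AoI between $\frac32T$ and $2T$. Adding a second IFR sensor of the same rate therefore reduces the AoI by at least $1/9$ and by at most $1-\gamma_2/2\approx39.74\%$, and both ends are attained. The figure of 39.74% reported in [10], [11] is thus the limit for the whole class.

## V. Connection Between Discrete-Time and Continuous-Time Systems

In the slotted model of [11], service times are positive integers. The stationary age of one sensor is $X+\lceil R\rceil=\lceil A\rceil$, where $R$ now has density $g/T$. Hence the average AoI is
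$$\overline\Delta^{\rm slot}=\sum_{t=0}^\infty\prod_{i=1}^nH_i(t). \tag{17}$$

### A. The Worst Slotted System

**Lemma 4.** Let $H$ be integrable and decrease from $H(0)=1$ to $0$. Suppose that it is linear between integers and drops by at most $1/T$ in each slot. Then, for $n\ge2$,
$$\sum_{t\ge0}H(t)^n-\int H^n\le\sum_{j\ge0}\big((1-j/T)^+\big)^n-\frac T{n+1}.$$

*Proof.* See Appendix C. ∎

**Theorem 3.** If $n\ge2$ slotted sensors have mean $T$ and SCV at most $c^2$, then
$$\overline\Delta^{\rm slot}\le T+\sum_{j\ge0}\big((1-j/T)^+\big)^n+\frac{T\,(c^2+1-n)^+}{n+1}.$$
For integer $T$ and $c^2\le n-1$, the right side equals the average AoI of $n$ deterministic sensors with independent uniform integer phases.

*Proof.* Hölder's inequality reduces (17) to identical sensors. The density of $A$ is constant between integers and at most $1/T$, so Lemma 4 applies. Adding (4) gives the bound. Substituting the deterministic tail into (17) gives the last statement. ∎

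For $n=2$ the deterministic value is $\frac43T+\frac12+\frac1{6T}$. The D-D benchmark in [11] has a one-slot offset, and its AoI minus this value is $(T-1)(T-5)/(6T)$. So for integers $T\ge5$, every pair of laws with mean $T$ and SCV at most 1 does at least as well as that benchmark.

### B. The Best Slotted System

A slotted law is IFR if $\mathbb P(X=j\mid X\ge j)$ is nondecreasing in $j$.

**Theorem 4.** For each $n\ge2$ there is a $T_0(n)$ with the following property. For every integer $T\ge T_0(n)$, the unique minimizer of $\overline\Delta^{\rm slot}$ among slotted IFR systems with common mean $T$ is Geo-D if $n=2$, and the all-geometric system if $n\ge3$.

*Proof.* Suppose that, along a sequence $T\to\infty$, some other system does at least as well as the claimed one. Divide all times by $T$. The laws then have mean 1 and live on the lattice $\{0,1/T,2/T,\dots\}$.

On this lattice, $g_i$, $\pi_i$ and $H_i$ are log-concave sequences, since convolution preserves this property [17]. As $\pi_i(1/T)=1-1/T$, we have $\pi_i(t)\le(1-1/T)^{Tt}\le e^{-t}$ there. The middle term is the function $\pi$ of the geometric law.

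Along a subsequence, the laws therefore converge weakly to IFR laws of mean 1. The $H_i$ converge uniformly under a common exponential bound, so $\overline\Delta^{\rm slot}/T$ converges to the AoI of the limit system. For the claimed system, the corresponding limit is $\gamma_n$. So the limit system is the optimum of Theorem 2.

Now replace the sensors one at a time by the deterministic or geometric law $Y$ that corresponds to their limit. We show that, for large $T$, replacing any law $X$ different from $Y$ strictly lowers the AoI. This gives a contradiction.

As in (13), the decrease is a positive multiple of $\sum_td(t)K(t)$, summed over the lattice. Here $|K|\le2$. Also $K$ converges uniformly to $K_\infty(t)=2\mathbb Ew_\infty(t+Y_\infty)-w_\infty(t)$, where the subscript refers to the limit system.

*Deterministic $Y$.* Here $n=2$, and $d\ge0$ is not identically zero. The function $K_\infty(t)=e^{-t}[2(2+t)/e-1-t]$ is positive on $[0,\frac32]$. For $t\ge1$ we have $d=\pi_X$, and log-concavity gives $\pi_X(t+y)\le\pi_X(1)^y\pi_X(t)$ for lattice points $y>0$. Thus
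$$\sum_{t>3/2}d(t)\le\pi_X(1)^{1/2}\sum_td(t).$$
Since $\pi_X(1)\to0$, we get $\sum dK>0$ for large $T$.

*Geometric $Y$.* Write $d=-\pi_Y(1-e^{-u})$ with $u=\log(\pi_Y/\pi_X)\ge0$. The sequence $u$ is convex and $u(0)=u(1/T)=0$, so $u(t)/t$ is nondecreasing. Moreover $u(2/T)>0$. Otherwise the first hazard of $X$ would be $1/T$, and the IFR property and the mean would force $X$ to be geometric.

The integral $\int te^{-t}K_\infty(t)\,dt$ is the derivative (14) at the optimum. It is negative by (16) if $n\ge3$, and by (15) with $B_1(0)>0$ if $n=2$. Fix $L$ with $\int_0^Lte^{-t}K_\infty<0$. For $2/T\le t\le L$, put
$$J(t)=-t\,\pi_Y(t)\,\frac{1-e^{-u(t)}}{u(t)}\,K(t).$$
Since $u\to0$ uniformly on $[0,L]$, the sum $T^{-1}\sum J$ has a positive limit.

So for large $T$ there is a first lattice point $t_*\in[2/T,L]$ with $K(t_*)<0$. By log-concavity, $K/w$ is nonincreasing where $w>0$, and $K=0$ where $w=0$. Hence $K\le0$ from $t_*$ onward, and
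$$\sum_td(t)K(t)\ge\sum_{2/T\le t\le L}\frac{u(t)}tJ(t)\ge\frac{u(t_*)}{t_*}\sum_{2/T\le t\le L}J(t)>0 .$$
This completes the proof. ∎

### C. Discussions

The proof gives no explicit value of $T_0(n)$, but some restriction on $T$ is necessary. At $T=2$, the formulas of [11] give $80/27$ for Geo-Geo and $3$ for Geo-D. This agrees with the observation in [11] that Geo-Geo is preferable at high rates. At sufficiently low rates, Theorem 4 shows that Geo-D beats every other IFR pair with the same mean.

## VI. Numerical Results

Table I evaluates (2) in closed form for several continuous-time systems.

**Table I.** Average AoI divided by $T$. The best IFR system is in bold.

| System | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|
| All deterministic, independent phases | **1.5** | 1.3333 | 1.2500 | 1.2000 |
| One deterministic, the rest exponential | – | **1.2052** | 1.0041 | 0.8617 |
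| All exponential | 2 | 1.2500 | **0.9630** | **0.8047** |
| Two-point law of (5), $c^2=n-1$ | – | 1.3333 | 1.1389 | 1.0688 |
| Two-point law of (5), $c^2=n$ | 2 | 1.5556 | 1.3438 | 1.2512 |

The first row lies between the last two, as Theorem 1 requires. For $n=2,3,4$, the bold entries are also below the values $1.25$, $1.1667$ and $1.125$ of perfectly staggered deterministic sensors.

## VII. Conclusion

For $n\ge2$ independent, uncoordinated ZW sensors of equal rate, deterministic service maximizes the average AoI among all laws with SCV at most $n-1$. This reverses the single-queue rule. Among IFR laws, the best design is deterministic for one sensor, hybrid for two, and memoryless for three or more. In slotted time, the first conclusion holds for every integer mean, and the second holds for all sufficiently large integer means. Three questions remain open: the exact SCV threshold in $[n-1,n)$ for $n\ge3$, the optimal IFR system for unequal rates, and the value of $T_0(n)$.

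## Appendix

### A. Proof of Lemma 1

(a) Let $h_0=y(1-yt/(2I))^+$, which has integral $I$. By convexity, $h-h_0$ is first nonpositive and then nonnegative. Its integral is at most 0, so $h\prec h_0$. Both functions are nonincreasing, so $\|h\|^2\le\langle h,h_0\rangle\le\|h_0\|^2=\frac23yI$.

(b) Substitute $z=\pi(t)$, so that $dz=-g\,dt$. Then $\int_x^\infty g\pi^n=\zeta^{n+1}/(n+1)$. The ratio $F/g$ is nonincreasing as a function of $z$. Chebyshev's integral inequality with weight $z\,dz$ on $[0,\zeta]$ gives
$$\int_x^\infty F\pi^n\le\frac{2\zeta^{n-1}}{n+1}\int_x^\infty F\pi\le\frac{\zeta^{n-1}c^2}{n+1},$$
because $\int F\pi=\operatorname{Var}(X)/2$. Adding the two parts proves the claim.

(c) Under the same substitution, $\sigma/g=1/p-1/g$ is nondecreasing in $z$. So $\sigma^+/g$ is nondecreasing on $[z_0,1]$, and $\sigma^-/g$ is nonincreasing on $(0,z_0]$. Apply Chebyshev's inequality with weight $z\,dz$ on each interval. ∎

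### B. Proof of Lemma 3

For $\theta=0$, the hazard rate is $1/(1-y)\ge1$. Now let $\theta>0$, $s=1-\theta$ and $r=s/\theta$.

If $y\le s$, then (1) gives $-H'(s+y)=1-e^{-y/\theta}\ge y/(y+\theta)$. The claim follows since $H\le1$.

If $y>s$, put $u=y/\theta-r$ and $b=2-e^{-r}$. Then $H(s+y)=\theta(b+u)e^{-u}$. Since $(1+r)(b-1)\ge r$ and $b\le1+r$, the hazard rate is
$$\frac{(1+r)(b-1+u)}{b+u}\ge\frac{r+u}{1+r+u}=\frac y{y+\theta}.$$
This proves the lemma. ∎

### C. Proof of Lemma 4

Put $\mu=1/T$. The left side is $\frac12$ plus the sum of the trapezoidal-rule errors of $H^n$ over all slots. The right side is the same quantity for $(H_0^+)^n$, where $H_0(t)=1-\mu t$.

For $h\le1$, the function $(h^+)^n$ is a positive mixture of the functions $\varphi(h)=((h-\xi)^+)^2$ with $\xi\in[0,1)$. It is therefore enough to show that $H_0$ maximizes the total error of $\varphi(H)$.

Let $\tau(u)=0$ for $u<0$. For $u\ge0$, let $\tau$ be $\mu$-periodic with $\tau(u)=u(1-u/\mu)$ on $[0,\mu]$. Consider a slot in which $H-\xi$ falls from $y$ to $y-\delta$, where $\delta\le\mu$.

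- If $y\le0$, the error is 0.
- If $0<y<\delta$, the error is $y^2/2-y^3/(3\delta)\le\int_0^y\tau$.
- If $y\ge\delta$, the error is $\delta^2/6$. Meanwhile $\int_{y-\delta}^y\tau\ge2\int_0^{\delta/2}\tau=\delta^2/4-\delta^3/(12\mu)\ge\delta^2/6$.

In each case the error is at most $\int_{y-\delta}^y\tau$, with equality when $\delta=\mu$. The total error is thus at most $\int_0^{1-\xi}\tau$, and $H_0$ attains this value. ∎
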